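# A short proof of the Lagrange multiplier rule on manifolds

Claude

*Autonomous unpublished manuscript*

ABSTRACT

In this paper we give a short proof of the multiplier rule of Bus and Takens. Given a smooth 1-form and a smooth distribution of constant dimension on a manifold, the rule says that a smooth curve on a compact interval is formally stationary if and only if it lifts to a stationary curve of the Cartan form on the annihilator of the distribution. In a chart that moves with the curve, both implications follow from one formula for the first variation, and the multiplier is found by linear algebra. The proof is global, treats all codimensions at once, and does not require the curve to be injective or immersed.

KEY WORDS & PHRASES: *Lagrange multiplier rule, Formal stationarity, Cartan form, Restricted variational problems*

## 1. INTRODUCTION

In this paper we prove the main theorem of BUS [1982], Theorem 3.8, which is credited there to course notes of TAKENS [1978]. (The journal version is BUS [1984]; our numbers and comments refer to the report.) The theorem concerns formal stationarity, that is, stationarity under variations which respect the restrictions to first order. We do not discuss when this agrees with stationarity under exactly admissible variations; for that problem, under regularity assumptions, see HSU [1992].

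The earlier proofs known to us pass through a differential equation for the multiplier. Bus reduces to a coordinate neighbourhood, computes Lie derivatives of the Cartan form, splits the variation by means of one differential equation and obtains the multiplier from a second. He writes out this construction for codimension one. GRÀCIA, MARÍN-SOLANO & MUÑOZ-LECANDA [2000, Theorem 2] treat a Lagrangian version in any codimension, using an adapted frame, the variational equation, its adjoint and a Gram system. Closest to our argument are MASSA, BRUNO & PAGANI [2007] and MASSA, BRUNO, LURIA & PAGANI [2015]. They introduce a transport law along the curve, describe the variations with fixed end points as the kernel of a map into a finite-dimensional space, and reach an unrestricted problem by way of Pontryagin's equations.

The two ideas that we use are known. Pulling back by the flow of a vector field which extends the velocity of the curve is standard in geometric control; see AGRACHEV & SACHKOV [2004], AGRACHEV, BARILARI & BOSCAIN [2020], PICCIONE & TAUSK [1999, Section 4] and JÓŹWIKOWSKI & RESPONDEK [2015]. SUSSMANN [2008] uses flows in place of the adjoint equation. Writing the first variation in terms of the derivative of the test function, so that a constant of integration appears, goes back to DU BOIS-REYMOND [1879].

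The simplification comes from applying these ideas to the Cartan form itself. Its first variation becomes the single identity (3.4), from which both implications are read off. We need no Lie or exterior derivative of a form, no characteristic curves, no coordinates on the annihilator, no splitting of variations, and no variational or adjoint equation.

Manifolds are without boundary. All objects are $C^\infty$, and families are jointly $C^\infty$ in all arguments. We fix $I=[a,b]$ with $a<b$, and integrals without limits are over $I$. We write $\dot\gamma$ for $d\gamma/dt$ and $\delta$ for $d/d\varepsilon$ at $\varepsilon=0$. Vectors and covectors of $\mathbb R^m$ are identified by the inner product $x\cdot y$.

Beyond calculus and partitions of unity, we use only the existence of flows (HIRSCH [1976, ch. 8, §1]): *if the vector fields $X_t$, $t\in I$, on a manifold all vanish outside one compact set, then there is a smooth family of diffeomorphisms $F_t$, with smooth family of inverses, such that $t\mapsto F_t(x)$ is the unique solution of $\dot y=X_t(y)$, $y(a)=x$.*

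## 2. THE RESTRICTED VARIATIONAL PROBLEM

Let $M$ be a manifold of dimension $m$, with a 1-form $\alpha$ and a distribution $S$ of constant dimension. Let $E\subset T^*M$ be the annihilator of $S$, with projection $\pi:E\to M$. The following notions are those of BUS [1982, Definitions 2.1, 2.2, 3.1, 3.3 and 3.7].

DEFINITION 2.1. A *variation* of a curve $\gamma$ on $I$ is a family of curves $\gamma_\varepsilon$, for $|\varepsilon|$ small, with the same end points as $\gamma$ and with $\gamma_0=\gamma$. The curve is *stationary* for a 1-form $\omega$ if $\delta\int\omega(\dot\gamma_\varepsilon)\,dt=0$ for every variation.

DEFINITION 2.2. A curve $\phi:I\to M$ is *admissible* if $\dot\phi(t)\in S$ for all $t$. A variation $\phi_\varepsilon$ of such a curve is *formally admissible* if $\delta\,\beta(\dot\phi_\varepsilon(t))=0$ for all $t$ and all sections $\beta$ of $E$. We call $\phi$ *formally stationary* if it is admissible and $\delta\int\alpha(\dot\phi_\varepsilon)\,dt=0$ for every formally admissible variation.

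DEFINITION 2.3. The *Cartan form* on $E$ is $\theta_\alpha=\pi^*\alpha+\theta_E$, where $\theta_E(w)=\zeta(\pi_*w)$ for $\zeta\in E$ and $w\in T_\zeta E$. A *lift* of $\phi$ is a curve $\eta:I\to E$ with $\pi\circ\eta=\phi$.

Thus every lift satisfies

$$\theta_\alpha(\dot\eta)=\alpha(\dot\phi)+\eta(\dot\phi).\tag{2.1}$$

We shall use the following standard extension twice.

LEMMA 2.4. *Let $K$ be a vector bundle over $M$ and $\sigma:I\to K$ a curve over $\phi$. There is a family of sections $\sigma_t$ of $K$, all vanishing outside one compact set, with $\sigma_t(\phi(t))=\sigma(t)$.*

PROOF. Choose compactly supported sections $e_1,\dots,e_k$ which span the fibre at each point of the compact set $\phi(I)$. Locally in $t$ some of them form a basis, so $\sigma(t)=\sum c_i(t)e_i(\phi(t))$ with smooth coefficients. A partition of unity on $I$ makes the coefficients global. Put $\sigma_t=\sum c_i(t)e_i$. □

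## 3. THE MULTIPLIER RULE

THEOREM 3.1. *Let $\alpha$ be a 1-form and $S$ a distribution of constant dimension on $M$. A curve $\phi:I\to M$ is formally stationary if and only if it has a lift $\eta:I\to E$ which is stationary for $\theta_\alpha$.*

Every lift of an injective immersion is an injective immersion, so this contains Theorem 3.8 of BUS [1982].

PROOF. (a) *Admissibility.* Suppose that $\eta$ is a stationary lift. For a section $\beta$ of $E$, put $w(t)=(t-a)(b-t)\,\beta(\dot\phi(t))$. The variation $\eta_\varepsilon=\eta+\varepsilon w\,(\beta\circ\phi)$ consists of lifts of $\phi$, so (2.1) gives

$$\int (t-a)(b-t)\,\beta(\dot\phi)^2\,dt=0.$$

Hence $\beta(\dot\phi)=0$ for every $\beta$. In both implications we may therefore assume that $\phi$ is admissible.

(b) *The first variation.* By Lemma 2.4, extend $\dot\phi$ to sections $X_t$ of $S$, and let $F_t$ be their flow. Identify a neighbourhood of $\phi(a)$ with $\mathbb R^m$ so that $\phi(a)=0$. Then $\phi(t)=F_t(0)$. For a covector $\zeta$ at $F_t(x)$ write $\hat\zeta=F_t^*\zeta\in\mathbb R^m$, and put

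$$S_t=(F_t)_*^{-1}S(\phi(t))\subset\mathbb R^m .$$

A covector $\zeta$ at $\phi(t)$ lies in $E$ exactly when $\hat\zeta\perp S_t$.

Since $I$ is compact, every variation of $\phi$ has, for small $\varepsilon$, the form $\phi_\varepsilon(t)=F_t(x_\varepsilon(t))$, where $x_\varepsilon$ is a variation of the constant curve $0$ in $\mathbb R^m$. The function $v=\delta x_\varepsilon$ vanishes at $a$ and $b$. Every smooth $v$ with this property occurs: take $x_\varepsilon=\varepsilon v$.

For any covectors $\zeta_\varepsilon$ at $\phi_\varepsilon(t)$, smooth in $\varepsilon$, the chain rule gives

$$\zeta_\varepsilon(\dot\phi_\varepsilon)=\zeta_\varepsilon(X_t)+\hat\zeta_\varepsilon\cdot\dot x_\varepsilon .\tag{3.1}$$

Because $\dot x_0=0$, the last term has $\varepsilon$-derivative $\hat\zeta_0\cdot\dot v$ at $\varepsilon=0$.

If $\zeta_\varepsilon\in E$, then $\zeta_\varepsilon(X_t)=0$, and so

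$$\delta\,\zeta_\varepsilon(\dot\phi_\varepsilon)=\hat\zeta_0\cdot\dot v .\tag{3.2}$$

In particular, *$\phi_\varepsilon$ is formally admissible if and only if $\dot v(t)\in S_t$ for all $t$.*

Next take $\zeta_\varepsilon=\alpha(\phi_\varepsilon(t))$ in (3.1). Let $A(t)$ be the gradient at $x=0$ of the function $\alpha(X_t)\circ F_t$, and let $\hat\alpha(t)=F_t^*\big(\alpha(\phi(t))\big)$. Integration by parts, with $v(a)=0$, yields

$$\delta\int\alpha(\dot\phi_\varepsilon)\,dt=\int(A\cdot v+\hat\alpha\cdot\dot v)\,dt=\int g\cdot\dot v\,dt,\qquad g(t)=\hat\alpha(t)+\int_t^bA(s)\,ds.\tag{3.3}$$

Finally, any variation $\eta_\varepsilon$ of any lift $\eta$ projects to a variation $\phi_\varepsilon$ of $\phi$. By (2.1), (3.2) and (3.3),

$$\delta\int\theta_\alpha(\dot\eta_\varepsilon)\,dt=\int(g+\hat\eta)\cdot\dot v\,dt.\tag{3.4}$$

(c) *Sufficiency.* Let $\eta$ be a stationary lift and $\phi_\varepsilon$ a formally admissible variation. By Lemma 2.4, extend $\eta$ to sections $\beta_t$ of $E$. Then $\eta_\varepsilon(t)=\beta_t(\phi_\varepsilon(t))$ is a variation of $\eta$ over $\phi_\varepsilon$, so (3.4) vanishes. Since $\hat\eta\perp S_t$ and $\dot v\in S_t$, this says that (3.3) vanishes. Hence $\phi$ is formally stationary.

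(d) *Necessity.* Let $\phi$ be formally stationary, and let $U$ be the vector space of smooth $u:I\to\mathbb R^m$ with $u(t)\in S_t$ for all $t$. If $u\in U$ and $\int u\,dt=0$, then $v(t)=\int_a^tu(s)\,ds$ comes from a formally admissible variation, so $\int g\cdot u\,dt=0$ by (3.3). The linear functional $u\mapsto\int g\cdot u\,dt$ on $U$ therefore depends only on the vector $\int u\,dt\in\mathbb R^m$. So there is a constant $c\in\mathbb R^m$ with

$$\int g\cdot u\,dt=c\cdot\int u\,dt\qquad\text{for all }u\in U.$$

Take for $u(t)$ the orthogonal projection of $c-g(t)$ on $S_t$, which is smooth because $S$ has constant dimension. Then $\int|u|^2\,dt=\int(c-g)\cdot u\,dt=0$, so $c-g(t)\perp S_t$ for all $t$. Hence

$$\hat\eta=c-g$$

defines a lift $\eta$ of $\phi$. For every variation of this lift, (3.4) equals $c\cdot(v(b)-v(a))=0$. □

REMARK 3.2. The same proof covers a free end point with a terminal cost; see Appendix A.

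REMARK 3.3. The constant $c$ is chosen once for the whole interval, and this matters. The reduction to a coordinate neighbourhood in BUS [1982] rests on Proposition 3.4 there, which asserts that formal stationarity can be checked on overlapping subintervals. That assertion is false, as Appendix B shows. The proof above makes no such reduction, so the theorem is unaffected.

## 4. CONCLUSIONS

We proved the multiplier rule for formal stationarity, for smooth curves and smooth distributions of constant dimension, from one computation of the first variation. In a chart carried by a flow tangent to the distribution, the linearized restriction reads $\dot v\in S_t$, the first variation is $\int g\cdot\dot v\,dt$, and the multiplier is $c-g$ for a constant $c$.

## REFERENCES

AGRACHEV, A., D. BARILARI & U. BOSCAIN, *A comprehensive introduction to sub-Riemannian geometry*, Cambridge University Press, 2020.

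AGRACHEV, A.A. & YU.L. SACHKOV, *Control theory from the geometric viewpoint*, Springer, 2004.

BUS, J.C.P., *The Lagrange multiplier rule on manifolds and optimal control of nonlinear systems*, Report BW 175/82, Mathematisch Centrum, Amsterdam, 1982.

BUS, J.C.P., *The Lagrange multiplier rule on manifolds and optimal control of nonlinear systems*, SIAM J. Control Optim. 22, p 740–757, 1984.

DU BOIS-REYMOND, P., *Erläuterungen zu den Anfangsgründen der Variationsrechnung*, Math. Ann. 15, p 283–314, 1879.

GRÀCIA, X., J. MARÍN-SOLANO & M.-C. MUÑOZ-LECANDA, *Some geometric aspects of variational calculus in constrained systems*, arXiv:math-ph/0004019, 2000.

HIRSCH, M.W., *Differential topology*, Springer, 1976.

HSU, L., *Calculus of variations via the Griffiths formalism*, J. Differential Geom. 36, p 551–589, 1992.

JÓŹWIKOWSKI, M. & W. RESPONDEK, *A contact covariant approach to optimal control with applications to sub-Riemannian geometry*, arXiv:1509.01628, 2015.

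MASSA, E., D. BRUNO, G. LURIA & E. PAGANI, *Geometric constrained variational calculus. I. Piecewise smooth extremals*, arXiv:1503.08808, 2015.

MASSA, E., D. BRUNO & E. PAGANI, *Geometric control theory I: mathematical foundations*, arXiv:0705.2362, 2007.

PICCIONE, P. & D.V. TAUSK, *Variational aspects of the geodesic problem in sub-Riemannian geometry*, arXiv:math/9911215, 1999.

SUSSMANN, H.J., *A Pontryagin maximum principle for systems of flows*. In: Recent Advances in Learning and Control, Springer, 2008.

TAKENS, F., *Unpublished course notes*, 1978 (as cited in BUS [1982]).

## APPENDIX A: A FREE END POINT

Let $N\subset M$ be an embedded submanifold containing $\phi(b)$, and let $h:N\to\mathbb R$ be smooth. Variations now fix the initial point and satisfy $\phi_\varepsilon(b)\in N$, and $h(\phi_\varepsilon(b))$ is added to the action. On $E$ we use the target $\pi^{-1}(N)$ and the terminal cost $h\circ\pi$.

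PROPOSITION A.1 (cf. BUS [1982, Proposition A.4]). *Theorem 3.1 holds for these free end point problems.*

PROOF. In (b), choose the chart so that it meets $F_b^{-1}(N)$ in a linear subspace $T\subset\mathbb R^m$. The functions $v$ that occur are then those with $v(a)=0$ and $v(b)\in T$. If $k\in T$ is the gradient of $h\circ F_b|_T$ at $0$, then

$$\delta\,h(\phi_\varepsilon(b))=k\cdot v(b)=\int k\cdot\dot v\,dt.$$

After replacing $g$ by $g+k$, the right-hand sides of (3.3) and (3.4) are therefore the first variations of the new actions. Steps (a) and (c) are unchanged. In (d), the functional $\int g\cdot u\,dt$ now vanishes whenever $\int u\,dt\in T$, so we may take $c\perp T$. The lift $\hat\eta=c-g$ has first variation $c\cdot v(b)=0$. □

## APPENDIX B: FORMAL STATIONARITY IS NOT LOCAL

Let $f:\mathbb R\to\mathbb R$ be smooth and even, with zero set $[-1,1]$, and let $r(x)=\operatorname{sgn}(x)f(x)$, which is also smooth. On $\mathbb R^3$ take

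$$S=\ker\big(dz-f(x)\,y\,dx\big),\qquad \alpha=r(x)\,y\,dx,\qquad \phi(t)=(t,0,0),\quad t\in[-2,2].$$

A variation with $\delta\phi_\varepsilon=(v_1,v_2,v_3)$ is formally admissible exactly when $\dot v_3=fv_2$, and the first variation of the action is $\int rv_2\,dt$.

We have $r=-f$ on $[-2,1]$ and $r=f$ on $[-1,2]$. For formally admissible variations of the restriction of $\phi$ to either interval, the first variation is thus $\mp\int\dot v_3\,dt=0$. Both restrictions are formally stationary.

On the whole interval take $v_1=0$, $v_2=(4-t^2)r$ and $v_3(t)=\int_{-2}^tfv_2\,ds$. Since $fv_2$ is odd, $v_3(2)=0$, so $\phi+\varepsilon(v_1,v_2,v_3)$ is a formally admissible variation. Its first variation is $\int(4-t^2)r^2\,dt>0$. Hence $\phi$ is not formally stationary.
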